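# A Threshold at Two for the Budgeted Prize-Collecting Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Freund, Ferber, Shmoys, and Williamson gave a 2-approximation for the unrooted budgeted prize-collecting traveling salesman problem that avoids trying every vertex as a root. We show that a linear program can beat their factor only by becoming about as large as one that does try every root.

Our model allows any extended formulation that depends on the graph and on a target number $K$ of vertices, provided that the edge costs appear only in the budget constraint. On the complete graph with $n$ vertices and for fixed $K$, the factor 2 is attained with $O(n^2\log n)$ inequalities and the factor 1 with $O(n^3\log n)$. We prove unconditionally that the factor $2-\varepsilon$ requires $\Omega(n^3/\log^3 n)$ inequalities once $K\ge 27/\varepsilon$. On sparse graphs with $m$ edges and for large fixed $K$, the size jumps from $O(m\log m)$ to $m^{2-\delta}$, for any given $\delta>0$. The lower bounds persist when the budget may be exceeded, as long as the product of the two factors stays below 2. For fixed $K$, rooted tours and trees have no such jump. Finally, for fixed budgets and positive integer costs, beating 2 in truly subquadratic time is equivalent to detecting directed cycles of every fixed length in such time.

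*Key words:* traveling salesman problem, extended formulations, lower bounds, approximation algorithms

---

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges, and edge costs $c_e\ge0$. A *tour* is a closed walk. It may repeat vertices and edges, and it may consist of a single vertex. Given a budget $D\ge 0$, the **budgeted prize-collecting traveling salesman problem** asks for a tour of cost at most $D$ that visits as many distinct vertices as possible. In the *rooted* version the tour must pass through a specified vertex. Unless we say otherwise, we mean the *unrooted* version.

Paul et al. [18] found a primal-dual 2-approximation for this problem, motivated by the routing of repair crews in a bikeshare system. They stress that their method does not iterate over all possible roots, and they ask whether the factor can be lowered, perhaps to $3/2$, or shown to be optimal. We show that these two points are connected: for linear programs, any improvement on 2 costs nearly the same factor of $n$ as iterating over the roots.

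We consider linear programs that relax the set of tours visiting at least $K$ vertices and that see the costs only through the budget constraint. Such a program has *guarantee* $(\alpha,\beta)$ if its feasibility at budget $D$ implies that some tour of cost at most $\beta D$ visits at least $K/\alpha$ vertices. The case $\beta=1$ is the budgeted problem, and the case $\alpha=1$ is the quota problem, or $k$-TSP. For fixed $K\ge27/\varepsilon$ on the complete graph, our results are as follows.

| Problem | Guarantee | Number of inequalities |
|---|---|---|
| Unrooted tour | $\alpha\beta=2$ | $O(n^2\log n)$ suffice |
| **Unrooted tour** | $\alpha\beta\le2-\varepsilon$ | $\Omega(n^3/\log^3n)$ **are necessary** |
| Unrooted tour | exact | $O(n^3\log n)$ suffice |
| Rooted tour; rooted or unrooted tree | exact | $O(n^2\log n)$ suffice |

The lower bound is the main result, and the upper bounds are applications of color-coding that show it is sharp. In particular, for fixed $K\ge54$, a $3/2$-approximate program is smaller than an exact one by at most logarithmic factors. We obtain the same picture, with $m$ and $mn$ in place of $n^2$ and $n^3$, on graphs with $m=\Theta(n^{1+1/\ell})$ for every integer $\ell\ge1$ and large fixed $K$. The lower bound also applies to dynamic programs built from minima and sums. For general algorithms we prove an equivalence with directed cycle detection.

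These bounds are polynomial, so they do not exclude a polynomial-time $3/2$-approximation. The matching upper bounds carry a factor $2^{O(K)}$, so we claim sharpness only for fixed $K$.

**Literature Review** The algorithm of Paul et al. [18] builds on Garg's 2-approximation for the quota problem [13]. An erratum [19] withdraws the rooted guarantees of [18] and confirms the unrooted ones. For rooted tours, Chekuri, Korula, and Pál [7] obtain $2+\varepsilon$ through orienteering. Friggstad and Swamy [12] give compact linear programs with constant integrality gap for orienteering, and Dezfuli et al. [9] give combinatorial counterparts. Those programs use the distances from the root in their constraints, so they fall outside our model. Blum et al. [4] show that orienteering is APX-hard, with a constant close to 1. We know of no earlier lower bound at the factor 2 on the size of a formulation for the budgeted problem.

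Yannakakis [20] related the size of a formulation to nonnegative matrix factorization, and Braun et al. [5] extended this to approximation. Fiorini et al. [10] proved that exact formulations of the ordinary traveling salesman problem have superpolynomial size. Our counting argument follows the entropy method of Chan, Lee, Raghavendra, and Steurer [6], in the form with signed densities used by Lee, Raghavendra, and Steurer [14]. Those papers aim at superpolynomial bounds. We need the exact exponent for a fixed number of coordinates, and we prove the required statement in full.

The layered graph inside our construction comes from the reduction of cliques to cycles by Lincoln, Vassilevska Williams, and Williams [15]. Dalirrooyfard et al. [8] use such graphs, with the first layer repeated at the end, to study distances between prescribed pairs, and they relate those distances to shortest cycles. Our upper bounds use the color-coding method of Alon, Yuster, and Zwick [2] and the passage from dynamic programs to linear programs of Martin, Rardin, and Campbell [16].

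Section 2 defines the model, and Section 3 constructs the hard instances. Section 4 derives the lower bound from two statements, which are proved in Sections 6 and 7. Section 5 gives the matching formulations. Section 8 treats metric costs, dynamic programs, trees, and running time.

## 2. LP Formulation

For a walk $F$, let $\chi^F\in\mathbb Z^E$ record the number of times that $F$ uses each edge.

**Definition 1.** A **relaxation** for $(G,K)$ is a polyhedron $Q\subseteq\mathbb R^E$ that contains $\chi^F$ for every tour $F$ visiting at least $K$ vertices. Its **size** is the least number of inequalities in a linear system whose projection onto $\mathbb R^E$ is $Q$. Equations and auxiliary variables are not counted.

**Definition 2.** Let $\alpha,\beta\ge1$. A relaxation $Q$ has **guarantee** $(\alpha,\beta)$ if the following holds for all $c\ge0$ and $D\ge0$. Whenever the system

$$x\in Q,\qquad \sum_{e\in E}c_ex_e\le D$$

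is feasible, some tour of cost at most $\beta D$ visits at least $K/\alpha$ vertices. A relaxation with guarantee $(1,1)$ is **exact**.

We do not require that $Q$ be efficiently constructible or that its coefficients be small.

This model includes the usual notion of integrality gap. Suppose that, as in [18], a linear program maximizes a fractional count of visited vertices subject to the budget constraint and to constraints that do not involve $c$ or $D$. Remove the budget constraint, require the objective to be at least $K$, and project onto the edge variables. The result is a relaxation, and an integrality gap of at most $\alpha$ gives it guarantee $(\alpha,1)$.

A program of that special form cannot beat 2 for large $K$, whatever its size. Take a cycle of $n>2K$ unit-cost edges, and put weight $K/n$ on the whole cycle and the remaining weight on a single vertex. This fractional solution has cost $K$ and value at least $K$. Yet for $\beta\le2$, a tour of cost at most $\beta K$ visits at most $\beta K/2+1$ vertices. Definition 1 removes this obstacle by letting all the constraints depend on $K$. Exact relaxations then exist, and the question is how large they must be.

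## 3. Handle Construction

Let $H$ be a graph, called the *core*, in which every edge costs at least 2. A *handle* is a path of $L\ge2$ unit-cost edges that joins two distinct vertices of $H$ and has new internal vertices of its own. A tour can visit vertices at a rate close to one per unit of cost by following a handle and returning through the core. The next lemma says that a cheap tour which does not do this achieves only half that rate.

**Lemma 1.** *In a graph consisting of a core and handles, let $F$ be a tour with $c(F)<2L$. Then either $F$ visits at most $c(F)/2+1$ vertices, or $c(F)\ge L+\operatorname{dist}_H(s,t)$ for the endpoints $s,t$ of some handle.*

*Proof.* Every vertex has even degree in $F$, so all edges of a given handle have multiplicities of the same parity. Call the handle odd or even accordingly. Since $c(F)<2L$, at most one handle is odd.

Suppose that the handle from $s$ to $t$ is odd. The core edges of odd multiplicity then form a subgraph whose only odd-degree vertices are $s$ and $t$. This subgraph contains an $s$–$t$ path, so $c(F)\ge L+\operatorname{dist}_H(s,t)$.

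If no handle is odd, then each distinct edge used by $F$ contributes at least 2 to its cost. The support of $F$ is connected and has at most $c(F)/2$ edges, so it has at most $c(F)/2+1$ vertices. □

We now choose the core. Fix $\ell\ge1$, put $k=2\ell+1$, and let $q_0,\dots,q_{k-1}$ be positive integers. Write $[q]=\{1,\dots,q\}$. For $j=0,\dots,k$, let

$$U_j=\{j,j+1,\dots,j+\ell-1\}\subseteq\mathbb Z_k .$$

The core has disjoint layers $V_0,\dots,V_k$, where $V_j$ is a copy of $\prod_{i\in U_j}[q_i]$. A vertex of $V_j$ is adjacent to a vertex of $V_{j+1}$ if the two tuples agree on $U_j\cap U_{j+1}$. Since $U_k=U_0$, each $v\in V_0$ has a copy $v'\in V_k$, and we join $v$ to $v'$ by a handle. Call the resulting graph $G(q,L)$. For $\ell=1$, the core is simply four layers with a complete bipartite graph between consecutive layers.

Let $I=[q_0]\times\dots\times[q_{k-1}]$. For $a\in I$, the restrictions of $a$ to $U_0,\dots,U_k$ form a path through the layers, and one handle closes this path into a cycle $F_a$. This cycle visits exactly

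$$K=L+k$$

vertices.

Next we choose the costs. Let $\Sigma=\{-1,1\}^{\mathbb Z_k}$. A *labeling* $g$ assigns an element $g_{i,p}\in\Sigma$ to each pair $(i,p)$ with $i\in\mathbb Z_k$ and $p\in[q_i]$. It gives each core vertex a sign:

$$\operatorname{sgn}(u)=\prod_{i\in U_j}g_{i,u_i}(j)\quad(u\in V_j,\ 0\le j<k),\qquad \operatorname{sgn}(v')=-\operatorname{sgn}(v)\quad(v\in V_0).$$

Under the cost vector $c^g$, handle edges cost 1, core edges between equal signs cost 2, and core edges between opposite signs cost $2L$. If $G(q,L)$ is a subgraph of a larger graph $G$, every other edge of $G$ also costs $2L$.

**Lemma 2.** *For every labeling $g$ and every $\alpha\in[1,2]$, a tour that visits at least $K/\alpha$ vertices costs at least $2L/\alpha$ under $c^g$.*

*Proof.* We may assume that the tour $F$ costs less than $2L$, so that it lies in $G(q,L)$. The endpoints of each handle have opposite signs, and hence their distance in the core is at least $2L$. Lemma 1 therefore gives

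$$c^g(F)\ge2(K/\alpha-1)=2(L+k-\alpha)/\alpha\ge2L/\alpha. \qquad\square$$

## 4. Main Result

If the cycle $F_a$ could avoid changing sign, it would cost only $L+2k$. Our plan is to show that a small relaxation cannot rule this out for all labelings.

For $h=(h_0,\dots,h_{k-1})\in\Sigma^k$, define

$$\sigma_j(h)=\prod_{i\in U_j}h_i(j)\quad(0\le j<k),\qquad\sigma_k=-\sigma_0,\qquad\tau_j=\sigma_j\sigma_{j+1}\quad(0\le j<k).$$

Write $g[a]=(g_{0,a_0},\dots,g_{k-1,a_{k-1}})\in\Sigma^k$ for the labels selected by $a\in I$. Then

$$c^g(F_a)=L+2k+(L-1)\sum_{j=0}^{k-1}\bigl(1-\tau_j(g[a])\bigr).\tag{1}$$

Expectations below are taken under the uniform distribution unless another is indicated.

**Definition 3.** A function $\Lambda:\Sigma^k\to\mathbb R$ is **locally nonnegative** if averaging it over any one of its $k$ arguments, with the others fixed, always gives a nonnegative number.

In Section 6 we construct such a function under which the sign appears never to change.

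**Theorem 1.** *There is a locally nonnegative $\Lambda$ with $|\Lambda|\le2^k$, $\mathbb E[\Lambda]=1$, and $\mathbb E[\Lambda\tau_j]=1$ for all $j$.*

In Section 7 we show that such a function forces nonnegative factorizations to have nearly $|I|$ terms.

**Theorem 2.** *Let $B\ge1$ and $0<\delta\le1$, and let $\Lambda$ be locally nonnegative with $|\Lambda|\le B$. Suppose that*

$$M(a,g)=\sum_{r=1}^Nf_r(a)\,b_r(g)$$

*for nonnegative functions $f_r$ and $b_r$, that $M\le1$ everywhere, and that $\mathbb E_g[\Lambda(g[a])M(a,g)]\le-\delta$ for every $a\in I$. Then*

$$|I|\le N\left(\frac{18B^2}{\delta^2}\ln\frac{3NB}{\delta}\right)^k.$$

Together with Lemma 2, these statements give the lower bound.

**Theorem 3.** *Let $0<\varepsilon\le1$, and let $\alpha,\beta\ge1$ satisfy $\alpha\beta\le2-\varepsilon$.*

*(a) If $G$ is the complete graph on $n$ vertices and $27/\varepsilon\le K\le n/3$, then every relaxation for $(G,K)$ with guarantee $(\alpha,\beta)$ has size*

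$$\Omega\!\left(\frac{n^3}{K\log^3n}\right),$$

*where the constant depends only on $\varepsilon$.*

*(b) For all fixed integers $\ell\ge1$ and $K\ge9(2\ell+1)/\varepsilon$, there are arbitrarily large graphs $G$ with $m=\Theta(n^{1+1/\ell})$ such that every relaxation for $(G,K)$ with guarantee $(\alpha,\beta)$ has size*

$$\Omega\!\left(\frac{mn}{\log^{2\ell+1}n}\right)=\Omega\!\left(\frac{m^{2-1/(\ell+1)}}{\log^{2\ell+1}m}\right).$$

*Proof.* Let $k=2\ell+1$, let $K\ge9k/\varepsilon$, and put $L=K-k\ge8k/\varepsilon$. Let $G$ be any graph containing $G(q,L)$, and let $Q$ be a relaxation for $(G,K)$ of size $R$ with guarantee $(\alpha,\beta)$.

Take any $x\in Q$ and any labeling $g$, and apply the guarantee with $D=\max\{0,c^g\cdot x\}$. Lemma 2 gives $\beta D\ge2L/\alpha$. Hence

$$c^g\cdot x\ge\frac{2L}{\alpha\beta}\ge\left(1+\frac\varepsilon2\right)L\qquad\text{for all }x\in Q.\tag{2}$$

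Define

$$M(a,g)=\frac{c^g(F_a)-(1+\varepsilon/2)L}{2kL}.$$

We factor $M$ as in [20]. Take a system with $R$ inequalities that projects onto $Q$, and for each $a$ fix a solution that projects to $\chi^{F_a}$. By Farkas' lemma, on the solutions of the system the slack of (2) equals a nonnegative constant plus a nonnegative combination of the slacks of the $R$ inequalities. The coefficients depend only on $g$, and the $R$ slacks at the chosen solution depend only on $a$. Thus $M$ has a nonnegative factorization with $N=R+1$ terms.

Since $c^g(F_a)\le L+2kL$, we have $M\le1$. For each fixed $a$, the tuple $g[a]$ is uniform on $\Sigma^k$. With $\Lambda$ from Theorem 1, Equation (1) therefore gives

$$\mathbb E_g\bigl[\Lambda(g[a])M(a,g)\bigr]=\frac{2k-\varepsilon L/2}{2kL}\le-\frac{\varepsilon}{8k}.$$

Theorem 2 applies with $B=2^k$ and $\delta=\varepsilon/(8k)$. Either $N\ge|I|$, or the logarithm in that theorem is $O(\log|I|)$. In both cases,

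$$R=\Omega\bigl(|I|/\log^k|I|\bigr),\tag{3}$$

with a constant that depends only on $k$ and $\varepsilon$.

For (a), take $\ell=1$, $q_0=\lfloor n/(3K)\rfloor$, and $q_1=q_2=\lfloor n/3\rfloor$. Then $G(q,L)$ has $q_0(L+1)+q_1+q_2\le n$ vertices, so it is a subgraph of the complete graph. Since $|I|=\Theta(n^3/K)$, the claim follows from (3).

For (b), let all the $q_i$ equal one large integer $t$, and let $G=G(q,L)$. Then $n=Kt^\ell$ and $m=kt^{\ell+1}+Lt^\ell$. Thus $|I|=t^{2\ell+1}=\Theta(mn)$, and the claim again follows from (3). □

## 5. Upper Bound

We now show that, for fixed $K$, neither the factor 2 nor the exponents in Theorem 3 can be raised. A rooted relaxation is defined as in Section 2, with all tours required to contain the root.

**Theorem 4.** *Let $G$ be connected and $2\le K\le n$. The following exist:*

*(a) for each $\alpha\in[1,2]$, a relaxation with guarantee $(\alpha,2/\alpha)$ and size $2^{O(K)}m\log n$;*

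*(b) for each root, an exact rooted relaxation of size $2^{O(K)}m\log n$;*

*(c) an exact unrooted relaxation of size $2^{O(K)}mn\log n$.*

*Proof.* We use the following result of Naor, Schulman, and Srinivasan [17]. For $s\le n$, one can construct in time $2^{O(s)}n\log n$ a family $\Phi_s$ of $2^{O(s)}\log n$ maps $V\to[s]$ such that every set of $s$ vertices is mapped injectively by some member.

Form a network with a node $(\phi,v,C)$ for every $\phi\in\Phi_s$, $v\in V$, and $C\subseteq[s]$. For each edge $uv$, taken in each direction, add the arcs

$$(\phi,u,C)\to(\phi,v,C\cup\{\phi(v)\})$$

and label them $uv$. Add arcs from a source to all nodes $(\phi,v,\{\phi(v)\})$, and from all nodes $(\phi,v,[s])$ to a sink.

Let $W_s$ be the set of $x\in\mathbb R^E$ for which some unit source–sink flow places a total of at most $x_e$ on the arcs labeled $e$, for every $e$. This polyhedron has size $2^{O(s)}m\log n$. A walk in $G$ that visits at least $s$ vertices sees all $s$ colors under some $\phi$, so its vector lies in $W_s$. Conversely, flow decomposition shows that each point of $W_s$ dominates a convex combination of vectors of such walks.

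For (a), put $s=\lceil K/\alpha\rceil$ and $Q=\alpha W_s$. Given a tour $F$ that visits at least $K$ vertices, mark one occurrence of each of $K$ distinct vertices. The marks cut $F$ into $K$ segments, and any $s-1$ cyclically consecutive segments form a walk that visits at least $s$ vertices. The average of the vectors of these $K$ walks is

$$\frac{s-1}{K}\chi^F\le\frac{\chi^F}{\alpha},$$

so $\chi^F\in Q$. If $x\in Q$ and $c\cdot x\le D$, then some walk of cost at most $D/\alpha$ visits at least $s$ vertices. Following it out and back gives a tour of cost at most $2D/\alpha$.

For (b), take $s=K$, and keep source and sink arcs only at nodes whose vertex is the root. Source–sink walks now correspond to tours through the root, and the same argument shows that the relaxation is exact.

For (c), join the $n$ networks from (b) in parallel, with a common source and sink. □

## 6. Constructing the Signed Density

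The product of all the $\tau_j$ is $-1$, so they cannot all equal 1. However, once one argument $h_i$ is averaged out, only $\ell$ consecutive $\tau_j$ remain determined, and those can all equal 1. We combine these local solutions in the manner of a Sherali–Adams solution for an inconsistent cycle of parity equations.

*Proof of Theorem 1.* Call $S\subseteq\mathbb Z_k$ *short* if it is contained in a set of $\ell$ cyclically consecutive residues. In particular, the empty set and all singletons are short. Write $\tau_S=\prod_{j\in S}\tau_j$, and define

$$\Lambda=\sum_{S\text{ short}}\tau_S .$$

There are at most $2^k$ terms, so $|\Lambda|\le2^k$.

For any $S\subseteq\mathbb Z_k$, let $\partial S$ be the set of $j\in\mathbb Z_k$ such that exactly one of $j-1$ and $j$ lies in $S$. Then

$$\tau_S=\pm\prod_{j\in\partial S}\sigma_j,\tag{4}$$

where residues are represented by $0,\dots,k-1$ and the sign depends only on $S$. The signs $\sigma_0,\dots,\sigma_{k-1}$ are products of disjoint nonempty sets of bits of $h$, so they are independent and uniform. Hence $\mathbb E[\tau_S]=0$ unless $S$ is empty or all of $\mathbb Z_k$. This gives $\mathbb E[\Lambda]=1$.

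Next, $\tau_S\tau_j=\tau_{S\triangle\{j\}}$. For short $S$, the set $S\triangle\{j\}$ has at most $\ell+1<k$ elements. Thus only $S=\{j\}$ contributes to $\mathbb E[\Lambda\tau_j]$, and this expectation is 1.

Finally, fix $i$ and average over $h_i$. The signs that involve $h_i$ are $\sigma_{i-\ell+1},\dots,\sigma_i$, with indices modulo $k$, and each uses a different bit of $h_i$. By (4), the term $\tau_S$ averages to zero if $\partial S$ meets $\{i-\ell+1,\dots,i\}$, and it is unchanged otherwise.

In the second case, $S$ contains either all or none of the $\ell+1$ residues $i-\ell,\dots,i$. A short set cannot contain all of them. The surviving terms are therefore exactly those with $S\subseteq\{i+1,\dots,i+\ell\}$, and the average of $\Lambda$ over $h_i$ equals

$$\prod_{j=i+1}^{i+\ell}(1+\tau_j)\ge0.\qquad\square$$

## 7. Counting Inequalities

A *density* is a nonnegative function $b$ on labelings with $\mathbb E[b]=1$. For $\eta>0$, say that $b$ **$\eta$-detects** $a\in I$ if

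$$\mathbb E_g\bigl[b(g)\Lambda(g[a])\bigr]<-\eta.$$

The proof of Theorem 2 shows that every $a$ is detected by some term of the factorization that is not too concentrated. The following lemma, proved at the end of the section, says that each such term detects few tuples.

**Lemma 3.** *Let $\Lambda$ be locally nonnegative with $|\Lambda|\le B$. A density $b$ with $\max b\le T$ can $\eta$-detect at most $(2B^2\eta^{-2}\ln T)^k$ elements of $I$.*

*Proof of Theorem 2.* Discard the terms in which $b_r$ is identically zero, and rescale the others so that each $b_r$ is a density. Then, for all $a$, $g$, and $r$,

$$\sum_rf_r(a)=\mathbb E_g[M(a,g)]\le1\qquad\text{and}\qquad f_r(a)b_r(g)\le1.\tag{5}$$

Put $\eta=\delta/3$ and $T=NB/\eta$. Call $r$ *flat* if $\max b_r\le T$. For any $a\in I$, the hypothesis says that

$$\sum_rf_r(a)\,\mathbb E_g\bigl[b_r(g)\Lambda(g[a])\bigr]\le-3\eta.$$

If $r$ is not flat, then $f_r(a)<1/T$ by (5). These terms therefore contribute at least $-NB/T=-\eta$ in total. If no flat $b_r$ were to $\eta$-detect $a$, then by (5) the flat terms would also contribute at least $-\eta$, which is a contradiction.

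Thus every $a\in I$ is $\eta$-detected by one of at most $N$ flat densities. Lemma 3 gives $|I|\le N(2B^2\eta^{-2}\ln T)^k$, which is the stated bound. □

*Proof of Lemma 3.* Draw $g$ from the distribution with density $b$, and write $\mathsf H$ for entropy in natural units. Call each pair $(i,p)$ with $p\in[q_i]$ a *position*, and let $P=\sum_iq_i$ be the number of positions. A tuple $a$ *uses* the $k$ positions $(i,a_i)$. No labeling has probability above $T|\Sigma|^{-P}$, so

$$\mathsf H(g)\ge P\ln|\Sigma|-\ln T.\tag{6}$$

Let $a$ be $\eta$-detected, and let $i\in\mathbb Z_k$ be arbitrary. Let $\nu$ be the distribution of $g[a]$. Let $\nu'$ be obtained from $\nu$ by replacing coordinate $i$ with an independent uniform element of $\Sigma$. We have $\mathbb E_\nu[\Lambda]<-\eta$, while local nonnegativity gives $\mathbb E_{\nu'}[\Lambda]\ge0$. Hence $\|\nu-\nu'\|_1\ge\eta/B$, and Pinsker's inequality yields

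$$\ln|\Sigma|-\mathsf H\bigl(g_{i,a_i}\bigm|(g_{j,a_j})_{j\ne i}\bigr)=\mathrm{KL}(\nu\,\|\,\nu')\ge\frac{\eta^2}{2B^2}.\tag{7}$$

Choose a maximal sequence $a^1,\dots,a^s$ of $\eta$-detected tuples in which each tuple uses a position not used by any earlier one. List the positions used by $a^1$, then the new positions used by $a^2$, and so on, and put all unused positions at the end.

For each $t\le s$, the last new position of $a^t$ comes after the other $k-1$ positions of $a^t$. Further conditioning cannot increase entropy. So by (7), the label in this position has entropy at most $\ln|\Sigma|-\eta^2/(2B^2)$ given all earlier labels. The chain rule gives

$$\mathsf H(g)\le P\ln|\Sigma|-\frac{s\eta^2}{2B^2}.$$

Comparing with (6), we find that $s\le2B^2\eta^{-2}\ln T$.

By maximality, every $\eta$-detected tuple $a$ satisfies $a_i\in\{a_i^1,\dots,a_i^s\}$ for all $i$. There are at most $s^k$ such tuples. □

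## 8. Extensions

We first carry the lower bound over to metric costs and to dynamic programs. We then show that it has no analogue for trees with fixed $K$, and finally we turn to general algorithms.

**Metric Costs** Suppose that $G$ is complete and that a relaxation $Q\subseteq\mathbb R^E_{\ge0}$ has guarantee $(\alpha,\beta)$ for all costs that satisfy the triangle inequality. Given any $c\ge0$, let $c'\le c$ be its shortest-path distances. If $x\in Q$ and $c\cdot x\le D$, then $c'\cdot x\le D$. A tour under $c'$ expands to a tour of the same cost under $c$ that visits at least as many vertices. Thus $Q$ has the same guarantee for all costs, and Theorem 3(a) applies to it.

**Dynamic Programs** A *$(\min,+)$-program* is an acyclic circuit whose inputs are edge costs or the constant 0, and whose gates take the minimum or the sum of two earlier values. Let $\psi(c)$ be the output of a program with $s$ nodes. We recall why it yields a formulation of size $O(s+m)$, as in [16].

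Introduce one variable for each node. Bound the variable of an input by its value, that of a sum gate by the sum of its two arguments, and that of a minimum gate by each of its arguments. The maximum of the output variable is $\psi(c)$. The costs occur only on the right-hand side, so duality gives $\psi(c)=\min\{c\cdot x:x\in P\}$ for a polyhedron $P$ of size $O(s)$ that is independent of $c$. The polyhedron $P^\uparrow=P+\mathbb R^E_{\ge0}$ has size $O(s+m)$, and separation shows that

$$P^\uparrow=\{x: c\cdot x\ge\psi(c)\text{ for all }c\ge0\}.\tag{8}$$

Let $\operatorname{opt}_t(c)$ be the least cost of a tour that visits at least $t$ vertices. Suppose that

$$\operatorname{opt}_{K/\alpha}(c)\le\psi(c)\le\beta\operatorname{opt}_K(c)\qquad\text{for all }c\ge0.$$

By (8), $\beta^{-1}P^\uparrow$ is a relaxation with guarantee $(\alpha,\beta)$. For fixed $K$, the bounds in Theorem 3 grow faster than $m$. Under the hypotheses of that theorem, they are therefore also lower bounds on $s$.

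**Trees** Define relaxations for trees by replacing "tour" with "tree" in Section 2. For $\phi\in\Phi_K$, let $t(v,C)$ be the least cost of a tree that contains $v$, has one vertex of each color in $C$, and has no other vertices. Then $t(v,\{\phi(v)\})=0$, and for $|C|>1$,

$$t(v,C)=\min\bigl\{t(v,C_1)+c_{vu}+t(u,C_2)\bigr\},$$

where the minimum is over edges $vu$ and partitions of $C$ into nonempty sets $C_1$ and $C_2$. States for which no tree exists do not depend on $c$ and are omitted.

Minimize $t(v,[K])$ over $\phi$ and $v$, or over $\phi$ alone when $v$ is the root. This is a $(\min,+)$-program with $2^{O(K)}m\log n$ nodes for the cheapest tree on at least $K$ vertices. By (8), both the rooted and the unrooted tree problem have exact relaxations of that size. So for fixed $K$, the unrooted tour problem is the only one of the four problems in [18] that shows the jump.

**Running Time** Now let the costs be positive integers and let $D$ be fixed, so that a feasible tour visits at most $D+1$ vertices. We write $\tilde O$ to hide logarithmic factors and constants that depend on fixed parameters.

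Shortest-path computations in the networks of Section 5 solve the rooted problem exactly in time $\tilde O(m)$. They also give an unrooted 2-approximation in time $\tilde O(m)$: find the largest $s$ for which a walk of cost at most $D/2$ visits $s$ vertices, and follow that walk out and back. The next theorem identifies what is needed to do better. All algorithms in it are deterministic.

**Theorem 5.** *For every $\gamma\ge1$, the following are equivalent.*

*(i) For every fixed $k\ge3$, a directed cycle of length $k$ can be detected in a digraph with $m$ arcs in time $\tilde O(m^\gamma)$.*

*(ii) There is an $\alpha<2$ such that, for every fixed $D$, the unrooted problem with costs in $\{1,2\}$ has an $\alpha$-approximation that runs in time $\tilde O(m^\gamma)$.*

*(iii) For every fixed $D$, the unrooted problem with positive integer costs can be solved exactly in time $\tilde O(m^\gamma)$.*

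*Proof.* Clearly (iii) implies (ii).

Assume (ii), and consider a digraph with no isolated vertices. Try each coloring in $\Phi_k$ with each ordering $V_0,\dots,V_{k-1}$ of its color classes, keeping only the arcs from one class to the cyclically next one. There are $O(\log m)$ trials. The digraph has a $k$-cycle if and only if one survives in some trial.

In each trial, redirect the arcs that enter $V_0$ to a copy $V_k$ of $V_0$. Forget the directions and give every edge cost 2. Join each $v\in V_0$ to its copy by a handle of $L$ edges, and set $D=L+2k$. Here $L>2k$ is a constant large enough that

$$(L+k)/\alpha>L/2+k+1.$$

If a $k$-cycle survives, some feasible tour visits $L+k$ vertices. If none survives, the endpoints of every handle are at distance more than $2k$ in the core, because a path of at most $k$ edges from $V_0$ to $V_k$ must advance at each step. Since $D<2L$, Lemma 1 then limits every feasible tour to $L/2+k+1$ vertices. The graph has $O(m)$ edges, and running the $\alpha$-approximation on each connected component distinguishes the two cases. This proves (i).

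Assume (i). For $2\le K\le j\le D$ and $\phi\in\Phi_K$, form a digraph with nodes $(v,i,d,C)$, where $0\le i\le j$, $0\le d\le D$, and $C\subseteq[K]$. For each edge $uv$, taken in each direction, add the arcs

$$(u,i,d,C)\to(v,i+1,d+c_{uv},C\cup\{\phi(v)\})$$

whenever both nodes exist. Also add *closing arcs* from each $(v,j,d,[K])$ to $(v,0,0,\{\phi(v)\})$.

This digraph has $O(m)$ arcs. A cycle of length $j+1$ uses exactly one closing arc, and it exists precisely when some feasible tour of $j$ edges sees all $K$ colors. Trying all $K$, $j$, and $\phi$ determines the optimal value. If no cycle is found, a single vertex is optimal. Otherwise, repeatedly halve the set of vertices $v$ whose closing arcs are retained. This finds a vertex of an optimal tour with $O(\log n)$ further tests, and the rooted algorithm then finds such a tour. This proves (iii). □

The $k$-Cycle Hypothesis [3, 15] asserts that (i) fails for every $\gamma<2$. Under it, no algorithm achieves a factor $2-\varepsilon$ in time $O(m^{2-\delta})$ for any $\varepsilon,\delta>0$. Several other hypotheses of this kind have recently been refuted [1, 11], which is why we state Theorem 5 as an equivalence. Theorem 3 does not rely on any hypothesis.

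## 9. Conclusion and Future Work

For a large fixed target, 2 is the exact limit of nearly linear-size relaxations of the unrooted budgeted tour problem in which the costs enter only through the budget. Doubling a walk closes it without any record of where it began. A better guarantee requires that record, and a linear program pays for it with a factor of almost $n$ in size.

Three questions remain. The first is whether the factor $2^{O(K)}$ in Theorem 4(a) can be made polynomial in $K$, which would extend the threshold to much longer tours. The second is whether a similar threshold holds when the costs and the budget are fixed and only nonnegative vertex weights vary. The third is whether Theorem 3 has an analogue for semidefinite programs.
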